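\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dv}{\mathbin{\|}}
\newcommand{\nuh}{\tilde\nu_h}

\title{Sharp KL and R\'enyi Mixing of Unadjusted Hamiltonian\\
Monte Carlo from Wasserstein--$1$ Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
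\maketitle

\begin{abstract}
Bou-Rabee, Mitra and Wibisono showed that unadjusted Hamiltonian Monte Carlo (uHMC) mixes in Kullback--Leibler (KL) divergence if it converges in Wasserstein--$2$ distance, and in R\'enyi divergence if it converges in Orlicz--Wasserstein distance. Their prefactors grow polynomially with the dimension, and they verify the hypotheses for strongly log-concave targets. We prove that Wasserstein--$1$ contraction suffices for both conclusions. After an explicit delay, KL divergence and every R\'enyi divergence of finite order decay at twice the contraction rate, with a dimension-free prefactor. This rate is optimal, and the result covers nonconvex potentials at step sizes independent of the dimension. The delay is logarithmic in the dimension and in the third derivative of the potential, and quadratic, up to a logarithm, in the Wasserstein--$1$ relaxation time. Examples show that the last two dependences are necessary.
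\end{abstract}

\section{Introduction}

Consider a probability measure $\nu\propto e^{-f}$ on $\R^d$. Unadjusted Hamiltonian Monte Carlo (uHMC) samples approximately from $\nu$ by repeatedly drawing a Gaussian velocity and running the Verlet integrator with step size $h$ for a time $T$. Write $P$ for its kernel and $\nuh$ for its invariant law. This paper concerns the convergence of $\mu P^k$ to $\nuh$ in KL and R\'enyi divergence. These divergences detect excess mass in the tails, which total variation does not.

The law $\nuh$ has no explicit density and $P$ is in general not reversible, so it is natural to begin with a coupling bound and strengthen it. Bou-Rabee, Mitra and Wibisono~\cite[Theorems~1 and~3]{BMW} did this for potentials whose second and third derivatives are bounded by $L$ and $M$. If the chain converges in $W_2$ with factor $c_1e^{-c_2k}$, they obtain
\begin{equation}\label{eq:oldKL}
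\KL(\mu P^{k+1}\dv\nuh)\le\Big(\frac{9}{4T^2}+20dM^2T^4\Big)c_1^2e^{-2c_2k}\,W_2^2(\mu,\nuh).
\end{equation}
If it converges in the Orlicz--Wasserstein distance $W_\psi$, they obtain, for $k$ above a threshold,
\begin{equation}\label{eq:oldR}
\sR_q(\mu P^{k+1}\dv\nuh)\le\sqrt{\log2}\,\Big(8dMT^2+\frac{3\sqrt d}{2T}+\frac{9q}{8T^2}\Big)c_1^2e^{-c_2k}\max\{1,W_\psi^2(\mu,\nuh)\}.
\end{equation}
Both hypotheses are verified there only for strongly convex $f$. The standard couplings for nonconvex $f$ give contraction in $W_1$~\cite{BEZ,BS}, which controls neither a second nor an exponential moment of the coupling distance. In addition, the prefactors grow with $d$, and the rate in~\eqref{eq:oldR} is half the rate in~\eqref{eq:oldKL}.

\subsection{Main Results}

We address all three points. Suppose that $P^k$ contracts $W_1$ by the factor $c_1e^{-c_2k}$. Theorem~\ref{thm:main} gives
\begin{align*}
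\KL(\mu P^{k+k_2}\dv\nuh)&\le\frac{c_1^2e^{-2c_2k}}{T^2}\,W_2^2(\mu,\nuh),\\
\sR_q(\mu P^{k+k_q}\dv\nuh)&\le\frac{c_1^2e^{-2c_2k}}{T^2}\,W_\psi^2(\mu,\nuh),\qquad q\ge2,
\end{align*}
the second as soon as its right side is below $1/(q-1)$. The delay is
\[
k_q=O\big(\log(2+dM^2T^6)+\tau^2\log(q\tau)\big),
\]
where $\tau\le c_1/(1-e^{-c_2})$ is the $W_1$ relaxation time defined in~\eqref{eq:tau}.

\medskip\noindent\textbf{Regularization over several transitions.}
The factor $dM^2T^4$ in~\eqref{eq:oldKL} comes from the Jacobian of the map that makes two trajectories meet. A constant shift of the velocity has no Jacobian cost, and it shrinks a discrepancy by a factor of order $LT^2$. We apply constant shifts for several transitions and pay for the Jacobian only on the small discrepancy that remains.

\medskip\noindent\textbf{From means to tails.}
Contraction in $W_1$ says that $P^n$ shrinks Lipschitz constants. Tail probabilities are governed by the nonlinear map $u\mapsto\log P^ne^u$. We show that this map also shrinks Lipschitz constants, on the time scale $\tau^2$, by examining how an exponentially tilted chain distributes its relative entropy over time. A renewal inequality then recovers the full rate.

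\medskip\noindent\textbf{Summary of contributions.}
\begin{itemize}[noitemsep]
\item Contraction in $W_1$ implies KL and R\'enyi mixing at rate $2c_2$ with a dimension-free prefactor (Theorem~\ref{thm:main}). This applies to nonconvex potentials (Corollary~\ref{cor:nonconvex}).
\item Under the hypotheses of~\cite{BMW}, the same rate and a dimension-free prefactor hold after the logarithmic delay alone (Theorem~\ref{thm:strong}).
\item The rate is optimal, a single transition cannot give a dimension-free prefactor, and the terms $\log M$ and $\tau^2$ in the delay cannot be removed (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Context and Related Work}

Bou-Rabee and Eberle~\cite{BE} deduced total variation mixing of uHMC from $W_1$ convergence. Our contraction hypothesis is equivalent to theirs (Remark~\ref{rem:equiv}). Monmarch\'e~\cite{Mon} proved entropy decay for exact HMC under a log-Sobolev inequality. Zhang, Altschuler and Chewi~\cite{ZAC} proved Harnack inequalities and R\'enyi bounds to the target for schemes with partial velocity refreshment. They note that their techniques do not handle the full refreshment studied here.

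The closest general result is due to Lu, Mattingly and Wang~\cite{LMW}. For a Markov semigroup with $W_1$ contraction rate $c_2$ and a short-time Harnack inequality, they obtain R\'enyi decay at any rate below $c_2$, for initial points at bounded distance. They show that the distance restriction is necessary in that generality, and they remove it for overdamped Langevin dynamics that are dissipative at large distances. For uHMC we obtain the rate $2c_2$ at all distances, with no dissipativity condition beyond $W_1$ contraction. See~\cite{HN,UFI} for further results on nonconvex Langevin diffusions.

Several ingredients are borrowed. Velocity shifts for HMC appear in~\cite{BEZ}, and gradient bounds with a contracting remainder go back to~\cite{HM}. Spreading a shift over many steps is the theme of~\cite{AC}. Our last transition uses an infinitesimal form of the one-shot map of~\cite{BE,BMW}. The passage from an entropy--gradient bound to a Harnack inequality follows~\cite{ATW}, and concentration under $W_1$ contraction is from~\cite{DGW}. Lipschitz bounds for $\log Pe^u$ were obtained from pathwise non-expansion in~\cite{CMS} and from reflection coupling of controlled diffusions in~\cite{Con}. Lemma~\ref{lem:nonlinear} derives such a bound from contraction of the uncontrolled chain in the mean.

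\section{Preliminaries}

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent with the standard Gaussian law $\gamma_d$. Let $C_b^1$ be the space of bounded $C^1$ functions with bounded gradient, and let
\[
\cG\coloneqq\{g\in C_b^1:\ \inf g>0,\ \sup g\le1\}.
\]
We write $\Lip(u)$ for the Lipschitz constant, $\osc(u)=\sup u-\inf u$, and $\log_+=\max\{\log,0\}$.

\subsection{Distances and divergences}

The Wasserstein--$p$ distance is denoted by $W_p$. The distance $W_\psi(\mu,\pi)$ is the infimum of those $\lambda>0$ for which some coupling $(X,Y)$ of $\mu$ and $\pi$ has $\E e^{\|X-Y\|^2/\lambda^2}\le2$. If $\rho=d\mu/d\pi$ exists, then
\[
\sR_1(\mu\dv\pi)=\KL(\mu\dv\pi)=\int\rho\log\rho\,d\pi,\qquad
\sR_q(\mu\dv\pi)=\frac1{q-1}\log\int\rho^q\,d\pi\quad(1<q<\infty).
\]
Otherwise these are infinite. They are nondecreasing in $q$.

We use Gaussian concentration in its two dual forms~\cite{Led}. If $\Lip(u)\le\lambda$, then
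\begin{equation}\label{eq:gauss}
\log\E e^{u(\xi)}\le\E u(\xi)+\frac{\lambda^2}2,\qquad
\Big|\int u\,d\mu-\E u(\xi)\Big|\le\lambda\sqrt{2\KL(\mu\dv\gamma_d)}.
\end{equation}
The following standard lemma (see~\cite{AC,BMW}) reduces our bounds to Dirac initial laws.

\begin{lemma}\label{lem:convex}
Suppose a kernel $Q$ satisfies $\sR_q(\delta_xQ\dv\delta_yQ)\le C\|x-y\|^2$ for some $q\ge1$ and all $x,y$. Then $\KL(\mu Q\dv\pi Q)\le CW_2^2(\mu,\pi)$. If $q>1$ and $(q-1)CW_\psi^2(\mu,\pi)<1$, then also $\sR_q(\mu Q\dv\pi Q)\le CW_\psi^2(\mu,\pi)$.
\end{lemma}

\begin{proof}
The first claim follows from joint convexity of $\KL$. For the second, take $\lambda>W_\psi(\mu,\pi)$ with $(q-1)C\lambda^2\le1$, and a corresponding coupling. Joint convexity of $e^{(q-1)\sR_q}$ and Jensen's inequality give
\[
e^{(q-1)\sR_q(\mu Q\dv\pi Q)}\le\E e^{(q-1)C\|X-Y\|^2}\le2^{(q-1)C\lambda^2}.
\]
Let $\lambda$ decrease to $W_\psi(\mu,\pi)$.
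\end{proof}

\subsection{Hamiltonian Monte Carlo}

Fix $T>0$ and $h>0$ with $T/h\in\mathbb N$. Starting from $(x_0,v_0)=(x,v)$, the Verlet integrator computes
\[
x_{t+h}=x_t+hv_t-\tfrac{h^2}2\nabla f(x_t),\qquad
v_{t+h}=v_t-\tfrac h2\big(\nabla f(x_t)+\nabla f(x_{t+h})\big).
\]
Put $F(x,v)\coloneqq x_T$. The uHMC chain is $X_j=F(X_{j-1},\xi_j)$, and $Pg(x)=\E g(F(x,\xi))$. We also allow $h=0$, in which case $x_t$ solves $\ddot x_t=-\nabla f(x_t)$ and the chain is exact HMC.

\section{Regularization by Velocity Shifts}\label{sec:reg}

\begin{assumption}\label{ass:f}
The potential $f$ is $C^3$, with $\|\nabla^2f\|_\op\le L$ and $\|\nabla^3f\|_\op\le M$ everywhere, and $0<LT^2\le\frac1{12}$.
\end{assumption}

This is implied by the conditions on $f$, $T$ and $h$ in~\cite[Theorems~1 and~3]{BMW}. It is in force from now on. Define
\begin{equation}\label{eq:Sn}
S_n^2\coloneqq3+3dM^2T^6(LT^2)^{2(n-1)},\qquad
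\ell\coloneqq\min\{n\ge1:S_n\le2\}\le2+\frac{\log_+(3dM^2T^6)}{2\log(1/(LT^2))}.
\end{equation}

\begin{proposition}\label{prop:reg}
For all $q\ge1$, $n\ge1$ and $x,y\in\R^d$,
\[
\sR_q(\delta_xP^n\dv\delta_yP^n)\le\frac{qS_n^2}{2T^2}\|x-y\|^2.
\]
\end{proposition}

The chain $X_j/T$ is uHMC for the potential $f(T\,\cdot)$, with $(T,h,L,M)$ replaced by $(1,h/T,LT^2,MT^3)$. We therefore \emph{take $T=1$ in all remaining lemmas and in all proofs}, and we set
\[
\theta\coloneqq\frac L{2-L}\le\min\Big\{L,\frac1{23}\Big\},\qquad
A\coloneqq\nabla_xF,\qquad B\coloneqq\nabla_vF,\qquad D\coloneqq A-B.
\]
Proposition~\ref{prop:reg} rests on two lemmas. All three statements are proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:flow}
The matrices $A-I$, $B-I$ and $D$ have operator norm at most $\theta$. For fixed $x,w\in\R^d$, the vector field $\chi(v)\coloneqq B(x,v)^{-1}A(x,v)w$ satisfies
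\[
\|\chi\|\le1.05\|w\|,\qquad\|\nabla\chi\|_\op\le0.6M\|w\|.
\]
\end{lemma}

Since $B^\top\nabla g(F)=\nabla_v(g\circ F)$, Gaussian integration by parts gives, for $g\in C_b^1$,
\begin{equation}\label{eq:shift}
\nabla Pg(x)=\E\big[g(F(x,\xi))\,\xi\big]+\E\big[D(x,\xi)^\top\nabla g(F(x,\xi))\big].
\end{equation}
This is the infinitesimal form of a constant velocity shift. Iterating it leads to the next bound.

\begin{lemma}\label{lem:entgrad}
For $u\in C_b^1$ and $n\ge1$, let $\mathcal E_n(u)\coloneqq P^n(ue^u)/P^ne^u-\log P^ne^u$. Then, pointwise,
\[
\|\nabla\log P^ne^u\|\le S_n\sqrt{2\mathcal E_n(u)}\le S_n\sqrt{2\,\osc(u)}.
\]
\end{lemma}

\section{Main Results and Examples}

\subsection{Guarantees from Wasserstein--$1$ Contraction}

Define the contraction coefficients and the relaxation time by
\begin{equation}\label{eq:tau}
\kappa_k\coloneqq\sup_{x\ne y}\frac{W_1(\delta_xP^k,\delta_yP^k)}{\|x-y\|},\qquad\tau\coloneqq\sum_{k\ge0}\kappa_k.
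\end{equation}
Then $\kappa_0=1$, $\kappa_{j+k}\le\kappa_j\kappa_k$ and $\Lip(P^ku)\le\kappa_k\Lip(u)$.

\begin{assumption}\label{ass:W1}
There are $c_1\ge1$ and $c_2>0$ with $\kappa_k\le c_1e^{-c_2k}$ for all $k\ge0$.
\end{assumption}

Under this assumption $1\le\tau\le c_1/(1-e^{-c_2})$, and the Banach fixed point theorem provides a unique invariant law $\nuh$ with finite first moment. It has sub-Gaussian tails, as one sees by letting $n\to\infty$ in~\eqref{eq:conc} below.

\begin{remark}\label{rem:equiv}
Assumption~\ref{ass:W1} is equivalent to the condition used in~\cite{BE}: for an invariant law $\nuh$ and all $\mu$, $W_1(\mu P^k,\nuh)\le c_1e^{-c_2k}W_1(\mu,\nuh)$. That condition follows from ours by convexity. Conversely, $\nuh$ has full support because $F(x,\cdot)$ is continuous and onto. Apply the condition to $\mu=\nuh+t(\rho_x-\rho_y)$, where $\rho_x,\rho_y$ are $\nuh$ conditioned on small balls around $x,y$ and $t>0$ is small. Then test against bounded Lipschitz functions, divide by $t$, and shrink the balls.
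\end{remark}

We outline the proof of our main theorem in Section~\ref{sec:steps} and give it in full in Appendix~\ref{app:mix}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:W1} hold. For $2\le q<\infty$, set
\[
k_q\coloneqq3\ell+3\lceil49\tau^2\rceil\,\lceil\log_2(360q\tau)\rceil.
\]
Then for every integer $k\ge0$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:main}
\sR_q(\delta_xP^{k+k_q}\dv\delta_yP^{k+k_q})\le\frac{c_1^2e^{-2c_2k}}{T^2}\|x-y\|^2.
\end{equation}
For all probability measures $\mu$ and $\pi$, and in particular for $\pi=\nuh$,
\begin{align}
\KL(\mu P^{k+k_2}\dv\pi P^{k+k_2})&\le\frac{c_1^2e^{-2c_2k}}{T^2}W_2^2(\mu,\pi),\label{eq:mainKL}\\
\sR_q(\mu P^{k+k_q}\dv\pi P^{k+k_q})&\le\frac{c_1^2e^{-2c_2k}}{T^2}W_\psi^2(\mu,\pi),\label{eq:mainR}
\end{align}
where~\eqref{eq:mainR} holds whenever its right side is less than $1/(q-1)$.
\end{theorem}

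\subsection{Guarantees from Stronger Wasserstein Convergence}

Under the hypotheses of~\cite{BMW}, the term $\tau^2$ is not needed.

\begin{theorem}\label{thm:strong}
Suppose Assumption~\ref{ass:f} holds and $P$ has an invariant law $\nuh$. Let $q\ge1$, with $W=W_2$ if $q=1$ and $W=W_\psi$ if $q>1$. If $W(\mu P^k,\nuh)\le c_1e^{-c_2k}W(\mu,\nuh)$, then for every $n\ge1$,
\[
\sR_q(\mu P^{k+n}\dv\nuh)\le\frac{qS_n^2}{2T^2}\,c_1^2e^{-2c_2k}\,W^2(\mu,\nuh),
\]
provided, when $q>1$, that the right side is less than $1/(q-1)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:reg} and Lemma~\ref{lem:convex} to the laws $\mu P^k$ and $\nuh$.
\end{proof}

The choice $n=1$ gives~\eqref{eq:oldKL} with smaller constants and doubles the rate in~\eqref{eq:oldR}. For $n=\ell$, the factor $qS_n^2/(2T^2)$ is at most $2q/T^2$.

\subsection{Examples}

Let $W$ be as in Theorem~\ref{thm:strong}, and let $\varepsilon>0$ satisfy $(q-1)\varepsilon<1$.

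\paragraph{Strongly log-concave targets.}
If $\nabla^2f\succeq\alpha I$ with $\alpha>0$ and $LT^2\le\frac1{20}$, then $P$ contracts every $W_p$ and $W_\psi$ by the factor $1-\alpha T^2/10$; see~\cite{BS} and~\cite[Propositions~1 and~3]{BMW}. Theorem~\ref{thm:strong} gives $\sR_q(\mu P^k\dv\nuh)\le\varepsilon$ for
\[
k\ge\ell+\frac5{\alpha T^2}\log_+\frac{2q\,W^2(\mu,\nuh)}{T^2\varepsilon}.
\]
In the mixing time obtained from~\eqref{eq:oldKL}, the logarithm of $dM^2T^6$ is multiplied by $1/(\alpha T^2)$. Here it is only added.

\paragraph{Nonconvex potentials.}
Suppose that $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\alpha\|x-y\|^2$ whenever $\|x-y\|\ge\mathcal R$, for some $\alpha,\mathcal R>0$. This allows multimodal targets. Suppose also that
\[
L(T+h)^2\le\frac35\min\Big\{\frac{3\alpha}{10L},\frac14,\frac{3\alpha}{256\cdot5\cdot2^6L\mathcal R^2(L+\alpha)}\Big\},\qquad h\le\frac{\alpha T}{525L+235\alpha}.
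\]
The contraction theorem of~\cite{BS}, as stated in~\cite[Section~2.5.2]{BE} and taken with one particle and no interaction, gives Assumption~\ref{ass:W1} with
\[
c_1=e^{5/2+\varrho},\qquad c_2=\frac{\alpha T^2}{156}e^{-\varrho},\qquad\varrho\coloneqq\frac{10\mathcal R}T\sqrt{\frac{L+\alpha}\alpha}.
\]
Theorem~\ref{thm:main} therefore yields the following.

\begin{corollary}\label{cor:nonconvex}
Under these conditions and Assumption~\ref{ass:f}, $\sR_q(\mu P^k\dv\nuh)\le\varepsilon$ for
\[
k\ge k_{\max\{q,2\}}+\frac1{2c_2}\log_+\frac{c_1^2\,W^2(\mu,\nuh)}{T^2\varepsilon}.
\]
\end{corollary}

For fixed $\alpha,L,\mathcal R$, the admissible $T$ and $h$ do not depend on $d$. The dimension enters the bound only through the initial distance and the additive term $3\ell$.

\subsection{Sharpness}

The following examples are constructed in Appendix~\ref{app:sharp}. All have $T=1$ and satisfy Assumption~\ref{ass:f}, and $C$ denotes a universal constant.

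\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a Gaussian target satisfying Assumption~\ref{ass:W1} with $c_1=1$ for which $\KL(\delta_xP^n\dv\delta_yP^n)\ge\frac12(1-e^{-2c_2})e^{-2c_2n}\|x-y\|^2$ for all $n,x,y$.
\item There are $\frac1{48}$-strongly convex potentials on $\R^d$ with $L=\frac1{16}$, $M=1$, $h=\frac12$, and points with $\|x-y\|=1$, such that $\KL(\delta_xP\dv\delta_yP)\to\infty$ as $d\to\infty$.
\item For $h=\frac12$, every $0<L\le\frac1{12}$ and every $M\ge1$, there are an $\frac L3$-strongly convex potential on $\R$ and points $x\ne y$ such that
\[
\KL(\delta_xP^n\dv\delta_yP^n)\ge(M/216)^2(L/72)^{2(n-1)}|x-y|^2,\qquad1\le n\le M.
\]
\item For every $\delta\in(0,\frac1{10})$ there is a potential on $\R$ with $L=\frac1{12}$, $M=1$, $h=1$ that satisfies Assumption~\ref{ass:W1} with $c_1\le C\delta^{-2}$, $c_2=\frac1{48}$ and $\tau\le C/\delta$, and there are points $x\ne y$ such that
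\[
\sR_2(\delta_xP^n\dv\delta_yP^n)\ge|x-y|^2/500,\qquad1\le n\le1/(6\delta^2).
\]
\end{enumerate}
\end{proposition}

By (a), the rate $2c_2$ cannot be increased. By (b), no one-step regularization bound in terms of $L,M,T$ is dimension-free. Part (c) matches the second term of $S_n^2$ at $d=1$, up to constant factors in $L$ and $M$. In (d), any delay for which~\eqref{eq:main} holds is at least $1/(6\delta^2)-C\log(1/\delta)$, which exceeds a constant multiple of $\tau^2$ for small $\delta$.

\section{Key Steps for Obtaining Theorem~\ref{thm:main}}\label{sec:steps}

In this section Assumptions~\ref{ass:f} and~\ref{ass:W1} hold and $T=1$. The lemmas are proved in Appendix~\ref{app:mix}.

\subsection{Nonlinear Contraction}

Define $Vu\coloneqq\log Pe^u$. This operator preserves $C_b^1$, and $V^nu=\log P^ne^u$. The central estimate is the following. It requires no smallness of $\lambda$.

\begin{lemma}\label{lem:nonlinear}
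Let $u\in C_b^1$ and $n\ge1$. If $\Lip(V^ju)\le\lambda$ for all $0\le j<n$, then
\[
\Lip(V^nu)\le\Big(\theta+\frac{3\tau}{\sqrt n}\Big)\lambda.
\]
\end{lemma}

Fix $q\ge2$ and set
\begin{equation}\label{eq:params}
m\coloneqq\frac{k_q}3,\qquad\eta\coloneqq\frac1{8q},\qquad\epsilon_0\coloneqq\frac1{120q\tau},\qquad\epsilon_1\coloneqq\frac{\epsilon_0}{\sqrt\eta}.
\end{equation}
Lemmas~\ref{lem:entgrad} and~\ref{lem:nonlinear} show that, after $m$ transitions, even small probabilities vary slowly with the initial point.

\begin{lemma}\label{lem:slow}
For $g\in\cG$ and $n\ge m$,
\[
\|\nabla P^ng\|\le2\epsilon_0\,P^ng\,\sqrt{\log(2/P^ng)}\le\epsilon_1(P^ng)^{1-\eta}.
\]
\end{lemma}

Combining this with concentration lets us compare initial points at any distance.

\begin{lemma}\label{lem:hyper}
Let $g\in\cG$ and $G=P^mg$. For all $n\ge0$ and $x,y\in\R^d$,
\[
P^nG(x)\le\big(P^n(G^2)(x)\big)^{1/2}\le\exp\Big(\eta+\frac{\kappa_n^2\|x-y\|^2}8\Big)\big(P^nG(y)\big)^{1-\eta}.
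\]
\end{lemma}

\subsection{Recovering the Rate}

Lemma~\ref{lem:nonlinear} alone gives a rate of order $\tau^{-2}$. To improve it, we split $G$ into a Lipschitz part, which contracts at rate $c_2$, and a remainder whose mean is small by Lemma~\ref{lem:hyper}. Repeating the split on the remainder yields the next bound.

\begin{lemma}\label{lem:renewal}
For $g\in\cG$ and $k\ge0$,
\[
\|\nabla P^{k+3m}g\|\le16\epsilon_1c_1e^{-c_2k}\,(P^{k+3m}g)^{1-3\eta}.
\]
\end{lemma}

Integrating along a segment and using Lemma~\ref{lem:hyper} again shows that the likelihood ratio is within $O(e^{-c_2k})$ of $1$ in $L^q$. The R\'enyi divergence is quadratic in this deviation, which gives~\eqref{eq:main}.

\section{Discussion}

For uHMC, the Wasserstein hypothesis that gives total variation mixing also gives KL and R\'enyi mixing at the optimal rate. The price of this weak hypothesis is the delay $\tau^2$, and Proposition~\ref{prop:sharp}(d) shows why it arises. A chain can remain in an unlikely region for a long time with a probability that is negligible in $W_1$, yet far larger than the probability of entering that region from equilibrium.

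Our results concern convergence to $\nuh$, which equals $\nu$ when $h=0$. We do not improve the bias bounds of~\cite[Theorems~2 and~4]{BMW}. We also leave three questions about the delay open: whether the factor $\log\tau$ is needed, whether $\tau^2$ is needed for KL divergence alone, and whether a bounded number of transitions can replace $\log d$ when $M$ is fixed.

\appendix

\section{Proofs of the Regularization Bounds}\label{app:reg}

\subsection{Proof of Lemma~\ref{lem:flow}}

At the grid times $t\in[0,1]$, the Verlet positions satisfy
\[
x_t=x+tv-\int\nabla f(x_s)\,\mathsf w_t(ds),\qquad
\mathsf w_t\coloneqq\frac{ht}2\delta_0+\sum_{s\in h\mathbb Z,\ 0<s<t}h(t-s)\delta_s.
\]
For $h=0$ the same holds at all times, with $\mathsf w_t(ds)=(t-s)\,ds$ on $[0,t]$. In both cases $\mathsf w_t$ has mass $t^2/2\le1/2$.

Let $z_t$ be the derivative of $x_t$ in a direction $(w,w')$, and let $r=\max_{0\le t\le1}\|w+tw'\|$. Then $z_t=w+tw'-\int\nabla^2f(x_s)z_s\,\mathsf w_t(ds)$. Since $(1-L/2)^{-1}=1+\theta$,
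\[
\max_t\|z_t\|\le(1+\theta)r,\qquad\|Aw+Bw'-w-w'\|\le\theta r.
\]
The directions $(w,0)$, $(0,w)$ and $(w,-w)$ give the three matrix bounds.

Differentiate again with respect to $v$, in a unit direction $e$. Using $\|\partial_ex_s\|\le1+\theta$, we obtain $\max_t\|\partial_ez_t\|\le\frac M2(1+\theta)^2r+\frac L2\max_t\|\partial_ez_t\|$. Hence
\begin{equation}\label{eq:second}
\|(\partial_eA)w+(\partial_eB)w'\|\le\tfrac M2(1+\theta)^3r.
\end{equation}
Now $\chi-w=B^{-1}Dw$ has norm at most $\frac\theta{1-\theta}\|w\|\le\|w\|/22$, which gives the bound on $\chi$. Moreover $B\,\partial_e\chi=(\partial_eA)w-(\partial_eB)\chi$. Apply~\eqref{eq:second} with $w'=-\chi(v)$, for which $r=\|w\|$. This gives $\|\partial_e\chi\|\le\frac{(1+\theta)^3}{2(1-\theta)}M\|w\|\le0.6M\|w\|$.\qed

\subsection{Proof of Lemma~\ref{lem:entgrad}}

\emph{A Gaussian estimate.} Let $\chi$ be a $C^1$ vector field with $\|\chi\|\le m_1$ and $\|\nabla\chi\|_\op\le m_2$, and put $Z_\chi(v)=\langle\chi(v),v\rangle-\Tr\,\nabla\chi(v)$. We claim that
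\begin{equation}\label{eq:div}
\log\E e^{tZ_\chi(\xi)}\le\tfrac{t^2}2\big(m_1+2\sqrt d\,m_2\big)^2,\qquad t\in\R.
\end{equation}
Replacing $\chi$ by $-t\chi$ reduces the claim to $t=-1$.

If $m_2\le\frac12$, then $v\mapsto v+\chi(v)$ is a diffeomorphism, and the power series of the logarithm gives $\log\det(I+\nabla\chi)\ge\Tr\,\nabla\chi-dm_2^2$. By change of variables,
\[
1=\E\big[e^{-\langle\chi(\xi),\xi\rangle-\|\chi(\xi)\|^2/2}\det(I+\nabla\chi(\xi))\big]\ge e^{-m_1^2/2-dm_2^2}\,\E e^{-Z_\chi(\xi)}.
\]
If $m_2>\frac12$, then $|Z_\chi(v)|\le m_1\|v\|+dm_2$ and~\eqref{eq:gauss} give
\[
\log\E e^{-Z_\chi(\xi)}\le\tfrac12m_1^2+\sqrt d\,m_1+dm_2\le\tfrac12m_1^2+2\sqrt d\,m_1m_2+2dm_2^2.
\]
This proves~\eqref{eq:div} in both cases.

\emph{Integration by parts.} Start the chain at $x$, fix a unit vector $w_0$, and set $w_j=D(X_{j-1},\xi_j)w_{j-1}$. Then $\|w_j\|\le\theta^j$. For $g\in C_b^1$, apply~\eqref{eq:shift} $n-1$ times and use the Markov property:
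\[
\langle\nabla P^ng(x),w_0\rangle=\E\Big[g(X_n)\sum_{j=1}^{n-1}\langle\xi_j,w_{j-1}\rangle\Big]+\E\langle\nabla Pg(X_{n-1}),w_{n-1}\rangle.
\]
Let $\chi$ be the field of Lemma~\ref{lem:flow} for the pair $(X_{n-1},w_{n-1})$. Then $\langle\nabla g(F),Aw_{n-1}\rangle=\langle\nabla_v(g\circ F),\chi\rangle$. Integrating by parts in $\xi_n$ gives
\[
\langle\nabla P^ng(x),w_0\rangle=\E[g(X_n)Z],\qquad Z\coloneqq\sum_{j=1}^{n-1}\langle\xi_j,w_{j-1}\rangle+Z_\chi(\xi_n).
\]
Integrate $e^{tZ}$ over $\xi_n,\dots,\xi_1$ in turn. By~\eqref{eq:div} and $(1.05+1.2\sqrt dM)^2\le3(1+dM^2)$,
\[
\log\E e^{tZ}\le\frac{t^2}2\Big(\sum_{j=0}^{n-2}\theta^{2j}+3(1+dM^2)\theta^{2(n-1)}\Big)\le\frac{t^2S_n^2}2.
\]

\emph{Conclusion.} Take $g=e^u$. The probability measure with density $g(X_n)/P^ng(x)$ has relative entropy $\mathcal E_n(u)(x)\le\osc(u)$. The Donsker--Varadhan inequality gives, for $t>0$,
\[
\langle\nabla\log P^ne^u(x),w_0\rangle\le\frac{\mathcal E_n(u)(x)}t+\frac{tS_n^2}2.
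\]
Optimize over $t$ and $w_0$.\qed

\subsection{Proof of Proposition~\ref{prop:reg}}

It suffices to treat $q>1$. Let $p=q/(q-1)$, $r=\|x-y\|$ and $u\in C_b^1$. For $s\in[0,1]$, put
\[
\beta=1+s(p-1),\qquad y_s=x+s(y-x),\qquad\varphi(s)=\beta^{-1}\log P^ne^{\beta u}(y_s).
\]
With $\mathcal E=\mathcal E_n(\beta u)(y_s)$, Lemma~\ref{lem:entgrad} gives
\[
\varphi'(s)\ge\frac{p-1}{\beta^2}\mathcal E-\frac{S_nr}\beta\sqrt{2\mathcal E}\ge-\frac{S_n^2r^2}{2(p-1)}=-\frac{(q-1)S_n^2r^2}2.
\]
Thus $P^ng(x)\le e^{(q-1)S_n^2r^2/2}(P^n(g^p)(y))^{1/p}$ for $g=e^u$. Approximation in $L^p(\delta_xP^n+\delta_yP^n)$ extends this to bounded measurable $g\ge0$. By duality, $\delta_xP^n$ has a density $\rho$ with respect to $\delta_yP^n$, and $\log\|\rho\|_q\le(q-1)S_n^2r^2/2$. Finally, $\sR_q=\frac q{q-1}\log\|\rho\|_q$.\qed

\section{Mixing in KL and R\'enyi Divergence}\label{app:mix}

\subsection{Proof of Lemma~\ref{lem:nonlinear}}

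We may assume $\lambda>0$. Fix $x$ and write $u_j=V^{n-j}u$. Then $u_{j-1}=Vu_j$ and $\Lip(u_j)\le\lambda$ for $1\le j\le n$.

Define a tilted chain by $Y_0=x$ and $Y_j=F(Y_{j-1},\zeta_j)$, where the law of $\zeta_j$ given the past is
\[
\exp\big(u_j(F(Y_{j-1},v))-u_{j-1}(Y_{j-1})\big)\,\gamma_d(dv).
\]
The expected relative entropy of this law with respect to $\gamma_d$ is $e_j\coloneqq\E[u_j(Y_j)-u_{j-1}(Y_{j-1})]\ge0$. Let $K_j=e_1+\dots+e_j$.

By Jensen's inequality, $u_0=\log P^je^{u_j}\ge P^ju_j$. Therefore
\[
K_j=\E u_j(Y_j)-u_0(x)\le\E u_j(Y_j)-P^ju_j(x)=\sum_{i=1}^j\E\big[P^{j-i}u_j(Y_i)-P^{j-i+1}u_j(Y_{i-1})\big].
\]
Given $Y_{i-1}$, the $i$th term is the difference between the tilted and Gaussian means of $v\mapsto P^{j-i}u_j(F(Y_{i-1},v))$. This function is $(1+\theta)\kappa_{j-i}\lambda$-Lipschitz. By~\eqref{eq:gauss}, Jensen's inequality and $(1+\theta)\sqrt2\le\frac32$,
\[
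K_j\le\frac32\lambda\sum_{i=1}^j\kappa_{j-i}\sqrt{e_i}.
\]
Young's convolution inequality now gives, for each $1\le j\le n$,
\[
s_j\coloneqq\sum_{i=1}^jK_i^2\le\Lambda K_j,\qquad\Lambda\coloneqq\frac94\lambda^2\tau^2.
\]
In particular $K_j\ge\max\{e_1,s_j/\Lambda\}$. If $e_1>0$, it follows, with $s_0=0$, that
\[
n=\sum_{j=1}^n\frac{s_j-s_{j-1}}{K_j^2}\le\int_0^\infty\frac{ds}{\max\{e_1,s/\Lambda\}^2}=\frac{2\Lambda}{e_1}.
\]
So in all cases $\sqrt{2e_1}\le3\tau\lambda/\sqrt n$.

Apply~\eqref{eq:shift} to $g=e^{u_1}$ and divide by $e^{u_0(x)}$:
\[
\nabla u_0(x)=\E\zeta_1+\E\big[D(x,\zeta_1)^\top\nabla u_1(Y_1)\big].
\]
The first term has norm at most $\sqrt{2e_1}$, by~\eqref{eq:gauss} for linear functions. The second has norm at most $\theta\lambda$. Since $x$ was arbitrary, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:slow}}

Let $n_*=\lceil49\tau^2\rceil$, so that $\theta+3\tau/\sqrt{n_*}\le\frac1{23}+\frac37<\frac12$. For $u\in C_b^1$, set $\lambda_j=\sup_{n\ge\ell+jn_*}\Lip(V^nu)$. Lemma~\ref{lem:entgrad} gives $\lambda_0\le3\sqrt{\osc(u)}$. Lemma~\ref{lem:nonlinear}, applied to $V^{n-n_*}u$ over $n_*$ steps, gives $\lambda_{j+1}\le\lambda_j/2$. By~\eqref{eq:params},
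\[
\Lip(V^nu)\le\epsilon_0\sqrt{\osc(u)}\qquad\text{for all }n\ge m.
\]
Fix $x$, let $b=P^ng(x)\in(0,1]$, and take $u=\log(g+b)$. Then $\osc(u)\le\log(2/b)$ and $\nabla V^nu(x)=\nabla P^ng(x)/(2b)$. This proves the first inequality. The second follows from $\log t\le t^{2\eta}/(2e\eta)$ and $2^{1+\eta}\le\sqrt{2e}$.\qed

\subsection{Proof of Lemma~\ref{lem:hyper}}

The first inequality is Cauchy--Schwarz. For Lipschitz $u$,~\eqref{eq:gauss} and $(1+\theta)^2\le2$ give $Pe^u\le\exp(Pu+\Lip(u)^2)$. Iterating and using $\sum_j\kappa_j^2\le\tau^2$, we obtain
\begin{equation}\label{eq:conc}
\log P^ne^u\le P^nu+\tau^2\Lip(u)^2.
\end{equation}
Write $G=2e^{-\phi^2}$ with $\phi>0$. By Lemma~\ref{lem:slow}, $\Lip(\phi)\le\epsilon_0$. Let $a=P^n\phi(x)$, $b=P^n\phi(y)$ and $s=\epsilon_0^2\tau^2\le\eta/16$.

Since $\phi^2\ge2a\phi-a^2$, inequality~\eqref{eq:conc} with $u=-4a\phi$ gives
\[
\big(P^n(G^2)(x)\big)^{1/2}\le2e^{-(1-8s)a^2}\le2e^{-(1-\eta/2)a^2}.
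\]
Next, $a^2\ge(1-\frac\eta2)b^2-\frac2\eta(a-b)^2$ and $|a-b|\le\epsilon_0\kappa_n\|x-y\|$. As $2\epsilon_0^2/\eta\le\frac18$,
\[
(1-\tfrac\eta2)a^2\ge(1-\eta)b^2-\tfrac18\kappa_n^2\|x-y\|^2.
\]
Finally,~\eqref{eq:conc} implies that $\phi$ has variance at most $2s$ under $\delta_yP^n$. Jensen's inequality gives $P^nG(y)\ge2e^{-b^2-2s}$, and hence
\[
2e^{-(1-\eta)b^2}\le2^\eta e^{2s}(P^nG(y))^{1-\eta}\le e^\eta(P^nG(y))^{1-\eta}.
\]
Combine the last three displays.\qed

\subsection{Proof of Lemma~\ref{lem:renewal}}

For $n\ge m$, define
\[
\sigma_n\coloneqq\sup_{g\in\cG,\ x\in\R^d}\frac{\|\nabla P^ng(x)\|}{(P^ng(x))^{1-3\eta}}.
\]
Lemma~\ref{lem:slow} gives $\sigma_n\le\epsilon_1$. Fix $n\ge m$, $g\in\cG$ and $x$, and put
\[
G=P^mg,\qquad b=P^nG(x),\qquad\delta=\tfrac14e^{-2c_2m},\qquad H=2b^{1-2\eta}/\delta.
\]
Split $G=G_1+G_2$, where $G_1=HG/(H+G)$ and $G_2=G^2/(H+G)\in\cG$. By Lemma~\ref{lem:slow},
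\[
\|\nabla G_1\|\le\epsilon_1\frac{H^2G^{1-\eta}}{(H+G)^2}\le\epsilon_1H^{1-\eta}\le\frac{2\epsilon_1}\delta b^{1-3\eta}
\]
everywhere. By Lemma~\ref{lem:hyper} with $y=x$,
\[
P^nG_2(x)\le\frac{P^n(G^2)(x)}H\le\frac{e^{2\eta}b^{2-2\eta}}H\le\delta b.
\]
Consequently $\|\nabla P^nG(x)\|\le(2\epsilon_1\kappa_n/\delta+\delta^{1-3\eta}\sigma_n)\,b^{1-3\eta}$. Since $1-3\eta\ge\frac12$, we obtain
\[
\sigma_{n+m}\le8\epsilon_1c_1e^{-c_2(n-2m)}+\tfrac12e^{-c_2m}\sigma_n.
\]
The bound $\sigma_n\le16\epsilon_1c_1e^{-c_2(n-3m)}$ holds for $m\le n<2m$ because $\sigma_n\le\epsilon_1$. The last display carries it from $n$ to $n+m$, so it holds for all $n\ge m$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $x\ne y$, $Q=P^{k+3m}$ and $z=c_1e^{-c_2k}\|x-y\|$. For $g\in\cG$ and $x'$ on the segment from $x$ to $y$, Lemma~\ref{lem:hyper} with $n=k+2m$ gives $Qg(x')\le e^{\eta+z^2/8}(Qg(y))^{1-\eta}$. Integrate Lemma~\ref{lem:renewal} along the segment and use $(1-\eta)(1-3\eta)\ge1-\frac1{2q}$:
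\[
|Qg(x)-Qg(y)|\le\Delta\,(Qg(y))^{1-\frac1{2q}},\qquad\Delta\coloneqq16\epsilon_1z\,e^{\eta+z^2/8}.
\]
By approximation in $L^1(\delta_xQ+\delta_yQ)$, this also holds for indicators of Borel sets. Hence $\delta_xQ$ has a density $\rho$ with respect to $\pi_y\coloneqq\delta_yQ$. Taking the sets $\{\pm(\rho-1)>t\}$ shows that each has $\pi_y$-measure at most $(\Delta/t)^{2q}$. With norms taken in $L^q(\pi_y)$,
\[
\|\rho-1\|_q^q\le\Delta^q+\int_\Delta^\infty2qt^{q-1}(\Delta/t)^{2q}\,dt=3\Delta^q.
\]
We use the inequality $\|\rho\|_q^2\le1+(q-1)\|\rho-1\|_q^2$ for $q\ge2$~\cite{Rio}. It holds because $t\mapsto\|1+t(\rho-1)\|_q^2$ has derivative zero at $t=0$ and, by H\"older's inequality, second derivative at most $2(q-1)\|\rho-1\|_q^2$. Since $q\epsilon_1^2\le1/1800$ and $768e^{2\eta}\le900$,
\[
\sR_q(\delta_xQ\dv\delta_yQ)\le\log\|\rho\|_q^2\le\log(1+3q\Delta^2)\le\log\big(1+\tfrac12z^2e^{z^2/4}\big)\le z^2.
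\]
This is~\eqref{eq:main}. Lemma~\ref{lem:convex} gives~\eqref{eq:mainKL} and~\eqref{eq:mainR}.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part (a).}
Take $f=\frac L2\|x\|^2$ and $h=1$. Then $X_j=e^{-c_2}X_{j-1}+\xi_j$ with $e^{-c_2}=1-L/2$. The law $\delta_xP^n$ is Gaussian with mean $e^{-c_2n}x$, and its covariance is independent of $x$ and at most $(1-e^{-2c_2})^{-1}I$. The claim follows.

\medskip
In parts (b) and (c), $h=\frac12$ and $f=\frac\alpha2\|x\|^2+\phi$. With $\beta=2-\alpha/4$, one transition from $x$ is
\begin{equation}\label{eq:twostep}
X=\beta Y-x-\tfrac14\nabla\phi(Y),\qquad Y=x-\tfrac18\nabla f(x)+\tfrac12\xi.
\end{equation}

\paragraph{Part (b).}
Let $d=N+1$, $\omega=N^{1/3}$, $\alpha=\frac1{24}$ and $b=\frac1{192}$. In coordinates $x^0,\dots,x^N$, take
\[
\phi(x)=b\sin(x^0)\cdot\frac1N\sum_{i=1}^N\cos(\omega x^i).
\]
The average and its first three derivatives have norm at most $1$. Hence $\|\nabla^2\phi\|_\op\le4b=\frac1{48}$ and $\|\nabla^3\phi\|_\op\le8b\le1$.

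Start from $(s,0,\dots,0)$. Then $Y^1,\dots,Y^N$ are independent $\mathcal N(0,\frac14)$ variables, and $Y^0$ has a Gaussian law that does not depend on $N$. By~\eqref{eq:twostep} and Taylor's formula, for $i\ge1$,
\[
\cos(\omega X^i/\beta)=\cos(\omega Y^i)-\frac b{4\beta\omega}\sin(Y^0)\sin^2(\omega Y^i)+O(\omega^{-2}).
\]
Since $\E\cos(\omega Y^i)=e^{-\omega^2/8}$ and $\sqrt N/\omega^2\to0$, Chebyshev's inequality gives, in probability,
\[
U\coloneqq-\frac{8\beta}{b\omega^2}\sum_{i=1}^N\cos(\omega X^i/\beta)=\sin(Y^0)+o(1),\qquad X^0=\beta Y^0-s+o(1).
\]
Thus $(X^0,U)$ converges in law to a measure that has a Gaussian first marginal and is carried by the graph of $\sin((\cdot+s)/\beta)$. For $s=0$ and $s=1$ these limits are mutually singular. Data processing and lower semicontinuity of $\KL$ prove the claim.

\paragraph{Part (c).}
Let $\alpha=2L/3$, $b=L/3$, $\omega=M/b\ge36$ and $\phi(x)=-b\omega^{-2}\cos(\omega x)$. With $t=b/(4\beta)$,~\eqref{eq:twostep} gives
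\[
e^{i\omega X/\beta}=e^{-i\omega x/\beta}\,e^{i(\omega Y-t\sin\omega Y)}.
\]
The periodic function $\vartheta\mapsto e^{i(\vartheta-t\sin\vartheta)}$ has Fourier coefficients of modulus at most $1$. Its mean is the Bessel value $J=J_1(t)\in[t/3,t/2]$, so $L/72\le J\le\frac12$. Also $|\E e^{ij\omega Y}|=e^{-j^2\omega^2/8}$. For $g(x)=\cos(\omega x/\beta)$, it follows that
\[
\|Pg-Jg\|_\infty\le3e^{-\omega^2/8},\qquad\|P^ng-J^ng\|_\infty\le6e^{-\omega^2/8}.
\]
For $n\le M$ we have $12e^{-\omega^2/8}\le J^n$, because $\log(72/L)\le1/L$ and $M/L\ge12$. Take $x=0$ and $y=\pi\beta/\omega$. Then $2\TV(\delta_xP^n,\delta_yP^n)\ge P^ng(x)-P^ng(y)\ge J^n$. Pinsker's inequality gives
\[
\frac{\KL(\delta_xP^n\dv\delta_yP^n)}{|x-y|^2}\ge\frac{J^{2n}\omega^2}{8\pi^2}\ge\frac{M^2}{9L^2}\Big(\frac L{72}\Big)^{2n},
\]
which is the claim.

\paragraph{Part (d).}
Let $a=\frac1{24}$. Let $s$ be the convolution of $z\mapsto a\min\{z,\delta+|z-1|\}$ with a smooth even probability density supported in $[-\delta/2,\delta/2]$. The convolution changes the function by at most $a\delta/2$. Define $f'(x)=2Rs(x/R)$, where $R$ will be large depending on $\delta$. Then $|f''|\le\frac1{12}$, and $|f'''|\le1$ for large $R$. With $h=1$, the rescaled chain $Z_j=X_j/R$ obeys
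\[
Z_j=\Phi(Z_{j-1})+\xi_j/R,\qquad\Phi(z)\coloneqq z-s(z).
\]

\emph{Contraction.} We have $1-a\le\Phi'\le1+a$, and $\Phi'=1-a$ outside $I=[\frac12,1+\frac\delta2]$. Orbits of $\Phi$ keep their sign, and positive orbits decrease. An orbit makes at most $C$ visits to $[1,1+\frac\delta2]$, where $s\ge a\delta/2$, and at most $C$ visits to $[0.5,0.55]$, where $s\ge0.45a$. On $[0.55,1]$, each step multiplies $1+\frac\delta2-z$ by at least $1+a$. So an orbit visits $I$ at most $n_0\le\log_{1+a}(1/\delta)+C$ times, and
\[
(\Phi^k)'\le p_k\coloneqq(1+a)^{\min\{k,n_0\}}(1-a)^{\max\{k-n_0,0\}},\qquad\sum_kp_k\le\frac C\delta,\qquad p_k\le\frac C{\delta^2}e^{-ak/2}.
\]
Synchronous coupling gives $\kappa_k\le\sup_z\E\big[\prod_{j<k}\Phi'(Z_j)\mid Z_0=z\big]$. Since $\Phi$ and $\Phi'$ are Lipschitz, $\limsup_{R\to\infty}\kappa_k\le p_k$ for each $k$. Choose $k_*$ with $2p_{k_*}\le e^{-ak_*/2}\le\frac12$, and then $R$ so large that $\kappa_k\le2p_k$ for all $k\le k_*$. Submultiplicativity gives $\tau\le C/\delta$ and $\kappa_k\le C\delta^{-2}e^{-ak/2}$ for all $k$.

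\emph{Divergence.} Let $x=(1+\delta)R$, $y=0$, $E=[R,\infty)$ and $1\le n\le1/(6\delta^2)$. Adding $2a\delta R$ to each of $\xi_1,\dots,\xi_n$ costs relative entropy $2na^2\delta^2R^2$. The point $1+\delta$ is fixed by $\Phi+2a\delta$, so for large $R$ the shifted chain started at $x$ ends in $E$ with probability at least $\frac12$. Data processing for this event gives
\[
P^n(x,E)\ge\tfrac14e^{-4na^2\delta^2R^2}.
\]
Started at $0$, the chain agrees with the recursion $X_j=(1-a)X_{j-1}+\xi_j$ until it first exceeds $R/2$. That recursion is centered Gaussian with variance at most $1/a$, so $P^n(y,E)\le ne^{-aR^2/8}$. By Cauchy--Schwarz,
\[
\sR_2(\delta_xP^n\dv\delta_yP^n)\ge\log\frac{P^n(x,E)^2}{P^n(y,E)}\ge\Big(\frac a8-8na^2\delta^2\Big)R^2-\log(16n)\ge\frac{R^2}{384}-\log(16n).
\]
Since $|x-y|^2\le1.21R^2$, this is at least $|x-y|^2/500$ for large $R$.\qed

\end{document}
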